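# A Short Proof of Strong Convergence of a Self-Adaptive Algorithm for the Split Equality Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Shi proposed a self-adaptive Halpern-type algorithm for the split equality problem in $p$-uniformly convex and uniformly smooth Banach spaces. Their theorem states that, if the problem has a solution, the iterates converge strongly to the Bregman projection of the anchor onto the solution set. We give a short, self-contained proof of this theorem, under a weaker condition on the relaxation parameters. An exact identity for Bregman distances brings a penalty function into the one-step estimate, and one compactness observation then gives a linear recursion. The proof needs no preliminary bound on the iterates, no subsequences and no lemma on real sequences.

**Keywords.** Bregman distance; Halpern iteration; Penalty function; Self-adaptive method; Split equality problem.

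## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Banach spaces $E_1$ and $E_2$, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators into a third such space. The split equality problem (SEP) reads:

$$\text{Find } x\in C,\ y\in Q \text{ such that } Ax=By.$$

Moudafi [11] introduced it in Hilbert spaces. The case $B=I$ is the split feasibility problem (SFP) of Censor and Elfving [5].

Moudafi's algorithms converge weakly, and Shi, Chen and Wu [17] gave a strongly convergent variant. For the SFP in Banach spaces, Schöpfer, Schuster and Louis [15] obtained weak convergence and Shehu [16] obtained strong convergence.

In 2022, Wang, Xu and Shi [19] treated the SEP in $p$-uniformly convex and uniformly smooth spaces. With $S=C\times Q$ and $G=[A,-B]$, they considered the following iteration of Halpern type [8]:

$$\begin{cases} w_n=J^{-1}\big[Jz_n-t_nG^*J_p^{E_3}Gz_n\big],\\ z_{n+1}=J^{-1}\big[\alpha_nJu+(1-\alpha_n)\big(\beta_nJw_n+(1-\beta_n)J\Pi_Sw_n\big)\big].\end{cases}\tag{1.1}$$

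Here $J$ and $J_p^{E_3}$ are duality mappings, $\Pi_S$ is the Bregman projection, and $t_n$ is chosen self-adaptively. Their Theorem 3.1 asserts strong convergence to the Bregman projection of $u$ onto the solution set.

Their proof follows the usual pattern for such iterations; compare Nilsrakoo and Saejung [13] and Aoyama, Kimura and Kohsaka [2]. One bounds the iterates, shows that several residuals vanish, identifies the weak cluster points, and applies Xu's lemma [21]. A second pass, along indices supplied by Maingé's lemma [10], handles non-monotone errors.

The shortest earlier route known to us merges the two passes by the lemma of Saejung and Yotkaew [14] or that of He and Yang [9]. Barros, Guigues, Behling and Santos [3] recently used a related lemma in $\mathbb R^n$. On this route one still has to prove the lemma, bound the iterates, and analyse residuals and cluster points along subsequences. This suggests the following question.

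**Question 1.1.** *Can the strong convergence of (1.1) be read off directly from a one-step estimate?*

We show that it can. The usual argument estimates $z_{n+1}$ by convexity and a subgradient inequality. We use an exact identity instead, and we measure the error from $w_n$ to $w_{n+1}$. The distance to the anchor and both constraint violations then appear *at the same point* $z_{n+1}$. Together they form a penalty function, which can be bounded below on the whole space without any information about the iterates.

The ingredients are not new. The identity is the Bregman centroid identity; see Nielsen and Nock [12]. The idea that a residual dominates a vanishing perturbation away from the solution set occurs in Yamada and Ogura [22], Cabot [4] and Solodov [18]. The interpretation of anchoring as Tikhonov regularization is classical; see Chen [6] for a recent account. Our contribution is the arrangement that reduces the convergence of (1.1) to these ideas.

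Section 2 proves the required facts about Bregman distances. Section 3 contains the theorem and its proof. Section 4 gives two examples that can be computed exactly.

## 2. Preliminaries

Let $1<q\le2\le p$ with $\frac1p+\frac1q=1$. For a smooth real Banach space $X$, the duality mapping $J_p^X:X\to X^*$ is the Gâteaux derivative of $\frac1p\|\cdot\|^p$. It satisfies

$$\langle J_p^Xx,x\rangle=\|x\|^p=\|J_p^Xx\|^q.$$

Let $E$ be smooth and $p$-uniformly convex; the latter means that its modulus of convexity is at least a positive multiple of $t^p$. Then $E$ is reflexive and strictly convex, and $J:=J_p^E$ is a bijection with inverse $J_q^{E^*}$ [7]. The dual $E^*$ is $q$-uniformly smooth. By [20], this is equivalent to the existence of $C_q>0$ such that

$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q,\qquad\forall\,\xi,\eta\in E^*.\tag{2.1}$$

Inequality (2.1) defines the constant $C_q$ in the step size of the algorithm.

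The Bregman distance is

$$\Delta_p(x,y)=\frac1p\|x\|^p-\langle Jy,x\rangle+\frac1q\|Jy\|^q.$$

It is nonnegative by Young's inequality, and $\Delta_p(x,x)=0$. The function $\Delta_p(\cdot,y)$ is continuous, strictly convex and coercive. It therefore has a unique minimizer $\Pi_Ky$ on each nonempty closed convex set $K$, called the Bregman projection of $y$ onto $K$ (cf. [1]). This is the projection characterized in [19, (2.2)].

The following facts are standard. We include their proofs.

**Lemma 2.1.** *Let $x,y\in E$ and $\tau=C_q^{1-p}/p$.*

(a) *For $\eta\in E^*$,* $\ \Delta_p\big(x,J^{-1}(Jy-\eta)\big)\le\Delta_p(x,y)-\langle\eta,y-x\rangle+\frac{C_q}{q}\|\eta\|^q$.

(b) $\Delta_p(x,y)\ge\tau\|x-y\|^p$.

(c) *If $K$ is closed and convex and $x\in K$, then $\Delta_p(x,\Pi_Ky)\le\Delta_p(x,y)$.*

(d) *If $Jz=\sum_{i=1}^k\lambda_iJy_i$ with $\sum_{i=1}^k\lambda_i=1$, then*
$$\Delta_p(x,z)=\sum_{i=1}^k\lambda_i\big[\Delta_p(x,y_i)-\Delta_p(z,y_i)\big].$$

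*Proof.* (a) This is (2.1) with $\xi=Jy$.

(b) Take $\eta=C_q^{1-p}J(y-x)$ in (a), whose left side is nonnegative.

(c) With $v=\Pi_Ky$, we have $\Delta_p(x,y)-\Delta_p(x,v)=\Delta_p(v,y)+\langle Jv-Jy,x-v\rangle$. The last term is the derivative of $\Delta_p(\cdot,y)$ at its minimizer $v$ in the feasible direction $x-v$, so it is nonnegative.

(d) In $\sum_i\lambda_i\Delta_p(x,y_i)-\Delta_p(x,z)$, all terms containing $x$ cancel. The expression therefore equals its value at $x=z$. □

## 3. Main Results

Assume that $E_1$ and $E_2$ are smooth and $p$-uniformly convex and that $E_3$ is smooth. Give $E=E_1\times E_2$ any product norm that is smooth and $p$-uniformly convex, as is implicit in [19]. One such norm is $(\|x\|^p+\|y\|^p)^{1/p}$, for which (2.1) follows by adding the inequalities for the two factors.

Put $S=C\times Q$ and $G(x,y)=Ax-By$, and suppose that the closed convex solution set

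$$\Omega=\{w\in S:Gw=0\}$$

is nonempty. Let $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}\subset[0,1)$ satisfy

$$\text{(i) }\alpha_n\to0;\qquad\text{(ii) }\sum_{n=1}^\infty\alpha_n=\infty;\qquad\text{(iii) }\frac{\alpha_n}{1-\beta_n}\to0.$$

In [19], (i) and (ii) are assumed together with $0<a\le\beta_n\le b<1$, and these conditions imply (iii).

**Algorithm 1** ([19]). Fix $\varepsilon>0$ and $u,z_1\in E$. For $n=1,2,\dots$, do the following.

*Step 1.* Put $g_n=G^*J_p^{E_3}Gz_n$. If $Gz_n=0$, take any $t_n\ge0$. Otherwise take $t_n>0$ with

$$\varepsilon<t_n^{q-1}<L_n-\varepsilon,\qquad L_n:=\frac{q\|Gz_n\|^p}{C_q\|g_n\|^q}.\tag{3.1}$$

*Step 2.* Compute $w_n$ and $z_{n+1}$ by (1.1).

For $w\in\Omega$ we have $\langle g_n,z_n-w\rangle=\|Gz_n\|^p$, so $g_n\ne0$ whenever $Gz_n\neq0$. Moreover $L_n\ge q/(C_q\|G\|^q)$, so (3.1) can be met at every step if $\varepsilon$ is small. We omit the stopping test "$w_n=z_n$" of [19], because it does not certify a solution (Example 4.1). Every infinite run of the algorithm in [19] is a run of Algorithm 1.

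**Theorem 3.1.** *Under the above assumptions, any sequences $\{z_n\}$ and $\{w_n\}$ generated by Algorithm 1 converge strongly to $\hat w=\Pi_\Omega u$.*

*Proof.* Write $d_n=\Delta_p(\hat w,w_n)$ and $m=\Delta_p(\hat w,u)=\min_{x\in\Omega}\Delta_p(x,u)$.

First, we show that

$$d_n\le\Delta_p(\hat w,z_n)-\tfrac12\varepsilon^{p-1}\|Gz_n\|^p.\tag{3.2}$$

If $Gz_n=0$, then $w_n=z_n$ and (3.2) is clear. Otherwise put $s=t_n^{q-1}$, so that $t_n=s^{p-1}$. Lemma 2.1(a) with $\eta=t_ng_n$ gives

$$\Delta_p(\hat w,z_n)-d_n\ \ge\ t_n\Big(1-\frac{s}{L_n}\Big)\|Gz_n\|^p\ =\ \frac{s^{p-2}}{s^{-1}+(L_n-s)^{-1}}\,\|Gz_n\|^p.$$

Since $s>\varepsilon$, $L_n-s>\varepsilon$ and $p\ge2$, this proves (3.2).

Second, apply Lemma 2.1(d) with $x=\hat w$, $z=z_{n+1}$, and the points $u$, $w_n$, $\Pi_Sw_n$. We use $\Delta_p(\hat w,\Pi_Sw_n)\le d_n$ from (c), $\Delta_p(z_{n+1},\Pi_Sw_n)\ge\tau\operatorname{dist}(z_{n+1},S)^p$ from (b), and $\Delta_p(z_{n+1},w_n)\ge0$. The result is

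$$\Delta_p(\hat w,z_{n+1})\le(1-\alpha_n)d_n+\alpha_n\big(m-\Delta_p(z_{n+1},u)\big)-\tau(1-\alpha_n)(1-\beta_n)\operatorname{dist}(z_{n+1},S)^p.\tag{3.3}$$

Define

$$R(x)=\|Gx\|^p+\operatorname{dist}(x,S)^p,\qquad c_n=\min\big\{\tfrac12\varepsilon^{p-1},\ \tau(1-\alpha_n)(1-\beta_n)\big\}.$$

Then $\alpha_n/c_n\to0$ by (i) and (iii). Combining (3.3) with (3.2) at the index $n+1$, we obtain

$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\big(m-\Delta_p(z_{n+1},u)\big)-c_nR(z_{n+1}).\tag{3.4}$$

Finally, fix $\delta>0$. The set $K=\{x\in E:\Delta_p(x,u)\le m-\delta\}$ is bounded, closed and convex, hence weakly compact (possibly empty). By the definition of $m$, it misses $\Omega=\{R=0\}$. The function $R$ is convex and continuous, hence weakly lower semicontinuous, so $R\ge\rho$ on $K$ for some $\rho>0$. Choose $N$ such that $\alpha_nm\le c_n\rho$ for $n\ge N$. Then

$$\alpha_n\big(m-\Delta_p(x,u)\big)-c_nR(x)\le\alpha_n\delta,\qquad\forall\,x\in E,\ n\ge N.$$

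Indeed, on $K$ the left side is at most $\alpha_nm-c_n\rho\le0$, and off $K$ we have $m-\Delta_p(x,u)<\delta$. Thus (3.4) gives $d_{n+1}-\delta\le(1-\alpha_n)(d_n-\delta)$ for $n\ge N$. By (ii),

$$d_{n+1}-\delta\le(d_N-\delta)\prod_{k=N}^n(1-\alpha_k)\to0.$$

As $\delta$ is arbitrary, $d_n\to0$. By (3.3), also $\Delta_p(\hat w,z_{n+1})\le d_n+\alpha_nm\to0$. Lemma 2.1(b) now yields $w_n\to\hat w$ and $z_n\to\hat w$. □

**Remark 3.2.** Theorem 3.1 contains [19, Theorem 3.1], including the full range (3.1) of step sizes. Apart from (2.1), its proof uses only textbook facts about reflexive spaces and convex functions. It never compares $w_n$ with $z_n$ or with $\Pi_Sw_n$. This is why it needs neither uniform continuity of duality mappings nor asymptotic fixed points and Bregman strong nonexpansiveness.

In Hilbert spaces the theorem has the following consequence.

**Corollary 3.3.** *Let $E_1,E_2,E_3$ be real Hilbert spaces, and give $E$ its Hilbert product norm. Suppose that $G\ne0$, $\Omega\neq\varnothing$, (i)–(iii) hold, and $0<\inf_nt_n\le\sup_nt_n<2/\|G\|^2$. For $u,z_1\in E$, define*

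$$\begin{cases}w_n=z_n-t_nG^*Gz_n,\\ z_{n+1}=\alpha_nu+(1-\alpha_n)\big(\beta_nw_n+(1-\beta_n)P_Sw_n\big),\end{cases}$$

*where $P$ denotes the metric projection. Then $\{z_n\}$ and $\{w_n\}$ converge strongly to $P_\Omega u$.*

*Proof.* Take $p=q=2$, $C_q=1$ and $J=I$. Then $L_n\ge2/\|G\|^2$, so (3.1) holds for some $\varepsilon>0$ independent of $n$. □

## 4. Numerical Examples

Take $E_1=E_2=E_3=\mathbb R$, $A=B=I$, $p=2$ and $\alpha_n=\frac1{n+1}$, with the Euclidean norm on $E=\mathbb R^2$. Both examples reduce to the recursion

$$r_1=1,\qquad r_{n+1}=\frac{1+n\theta_nr_n}{n+1}.\tag{4.1}$$

By induction, $\theta_n=\frac12$ gives $r_n=\frac{2-2^{1-n}}{n}\to0$, whereas $\theta_n=\frac n{n+1}$ gives $r_n=\frac{n+1}{2n}\to\frac12$.

**Example 4.1.** Let $C=Q=(-\infty,0]$ and $u=z_1=(1,1)$, so that $\hat w=(0,0)$. Then $w_n=z_n=(r_n,r_n)$, where (4.1) holds with $\theta_n=\beta_n$.

For $\beta_n=\frac12$ the iterates converge to $\hat w$, although the test $w_n=z_n$ would stop them at $z_1\notin S$. For $\beta_n=\frac n{n+1}$ they converge to $(\frac12,\frac12)\notin\Omega$. Hence (iii) cannot be weakened to boundedness of $\alpha_n/(1-\beta_n)$.

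**Example 4.2.** Let $C=Q=\mathbb R$, $\beta_n=\frac12$ and $u=z_1=(1,0)$, so that $\hat w=(\frac12,\frac12)$ and $2/\|G\|^2=1$. The iteration in Corollary 3.3 gives $z_n=\hat w+r_n(\frac12,-\frac12)$, where (4.1) holds with $\theta_n=1-2t_n$.

For $t_n=\frac14$ the iterates converge to $\hat w$. For $t_n=\frac1{2n+2}$ they converge to $(\frac34,\frac14)\notin\Omega$. Hence the condition $0<t_n<2/\|G\|^2$ stated in [19, Corollary 3.3] is not sufficient by itself. This does not affect the main theorem of [19], where (3.1) excludes such steps.
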